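\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Borel summation of small noise expansions in analytic control problems and its failure at Skiba points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the expansion of the value function of a discounted stochastic control problem in powers of the noise parameter $\eps$, and we ask how much of the value function it determines. We work in any dimension, with analytic data and nondegenerate noise, in a region that an analytic solution of the noiseless Bellman equation steers to a linearly stable steady state. First, we prove that the Borel transform of the series extends analytically along the positive axis up to $E$, the Freidlin--Wentzell cost of leaving that region. Then, assuming that the value functions converge as $\eps\to0$, we compare them with the Laplace integral of this transform over $[0,T]$, $T<E$. Let $S$ be the cost of crossing the Skiba set. If $T<S$, the error is $O(e^{-T/\eps})$. If $T>S$, the integral falls short by $e^{-(S+o(1))/\eps}$. Finally, for the {\em shallow lake} with a Skiba point, we show that $S<E$, so the value function is not the Borel sum of its expansion. When the stable manifold folds, we also show that the transform of the value function or of its derivative is singular at $E$.
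\end{abstract}

\section{Introduction}

The management of a shallow lake is a standard example of an economic problem with a tipping point \citep{CLB,MXZ}. The stock of phosphorus in the lake follows
\begin{equation}\label{lake}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW_t,\qquad r(x)=\frac{x^2}{1+x^2}.
\end{equation}
Here $u>0$ is the loading, $b>0$ is the rate of loss, and $r$ describes recycling from the sediment. A manager who weighs the benefit of loading against the damage to the lake has the value function
\begin{equation}\label{value}
V_\eps(x)=\sup_u\ \EE_x\Big[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt\Big],\qquad \eps=\frac{\sigma^2}{2},
\end{equation}
where $\rho,c>0$.

Without noise, the optimal paths may all approach the same steady state, or a threshold may separate those that end in a clean lake from those that end in a polluted one \citep{W03}. The threshold is either a repelling steady state or a Skiba point. At a Skiba point the manager is indifferent between the two outcomes, and $V_0$ has a corner.

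With noise, $V_\eps$ is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation whenever $\sigma^2<\rho+2b$ \citep{KLS,KL1}, and the time the lake needs to cross a Skiba point obeys an Arrhenius law \citep{KL2}. Two methods have been used to compute $V_\eps$. \citet{GKW} use a formal expansion for small noise. \citet{KL1} use a convergent finite difference scheme, which frees them from such expansions. This raises the question of how much is lost by expanding. The question is not confined to lakes, since series of the form
\begin{equation}\label{series}
v_0(x)+\eps v_1(x)+\eps^2v_2(x)+\cdots,
\end{equation}
computed around a steady state, are a standard tool for economic models with many state variables \citep{GJ}. The classical theorems of \citet{F71} and \citet{FS} justify expansions of this kind to each fixed order, in regions where the noiseless solution is smooth. They give no information on exponentially small terms, which is the scale on which regime shifts occur.

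The present work answers the question on the exponential scale. It covers analytic HJB equations with nondegenerate noise in any dimension, and the control may act on the noise as well as on the drift. Suppose that $v_0$ is an analytic solution of the noiseless equation that steers a region $\cO$ to a linearly stable steady state. Two Freidlin--Wentzell costs then govern the series at a point $x$. The first, $E(x)$, is the cost of leaving $\cO$. The second, $S(x)$, is the cost of reaching the states at which $v_0$ is no longer optimal.

Theorem \ref{T1} shows that the Borel transform of \eqref{series} extends analytically along $[0,E(x))$. Theorem \ref{T2} assumes that $V_\eps$ converges as $\eps\to0$, and shows that the Laplace integral over $[0,T]$, $T<E(x)$, gives $V_\eps(x)$ with error $O(e^{-T/\eps})$ as long as $T<S(x)$. Once $T$ passes $S(x)$ the accuracy stops improving, and the integral falls short by $e^{-(S(x)+o(1))/\eps}$. The missing term can be read as the value of the option to change regime. Theorem \ref{T3} shows that $S<E$ for the lake with a Skiba point, and that the range $[0,E)$ is sharp when the stable manifold folds. In that case the first singularity on the positive Borel axis lies strictly beyond the exponent of the true error. Hence the usual rule of reading the error off that singularity gives the wrong answer.

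The closest earlier results of which we are aware concern linear or ordinary differential equations. \citet{H13} and \citet{AS} prove Borel summability of expansions of partition functions and heat kernels. \citet{D04} observes numerically an exponentially small discrepancy in the Borel sum of a weak noise expansion for a map. For nonlinear singularly perturbed ordinary differential equations, Gevrey estimates at turning points are found in \citet{CRSS} and \citet{FSch}, and \citet{N} proves Borel summability on domains without turning points. The steady state is a turning point of our equation, and in several variables there is no complex path along which to integrate it. We keep $x$ real instead, and solve a Dirichlet problem for complex $\eps$. The main step is to show that the boundary then influences the solution by about $\exp(-E(x)\re(1/\eps))$ at most, in directions arbitrarily close to the imaginary axis. Statements and proofs are given in the next section.

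\section{Analytical Results}

We study the equation
\begin{equation}\label{HJB}
\rho V=F(x,DV,\eps D^2V)
\end{equation}
in an open set $\cO\subset\RR^d$, with $\rho>0$. For a control problem with drift $f$, diffusion matrix $\eps A$ and running benefit $G$, the Hamiltonian is
\[
F(x,p,X)=\sup_u\big\{f(x,u)\cdot p+A(x,u):X+G(x,u)\big\}.
\]
Statements are collected in subsection \ref{statements} and proofs in subsection \ref{proofs}. The following assumption is in force throughout.

\begin{asm}\label{A1}
There is a real analytic solution $v_0$ of $\rho v_0=F(x,Dv_0,0)$ in $\cO$ such that:
\begin{enumerate}
\item $F$ is real analytic near $\{(x,Dv_0(x),0):x\in\cO\}$.
\item The symmetric matrix $a(x)=F_X(x,Dv_0(x),0)$ is positive definite in $\cO$.
\item The flow $X_t$ of $\beta(x)=F_p(x,Dv_0(x),0)$ maps $\cO$ into itself for $t\ge0$. All its trajectories converge to a point $x_*\in\cO$, and the eigenvalues of $D\beta(x_*)$ have negative real parts.
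\end{enumerate}
\end{asm}

In a control problem, the graph of $Dv_0$ is a piece of the stable manifold of a saddle of the Pontryagin system, and $v_0$ is the benefit from following it. This need not be optimal in all of $\cO$. The next assumption is needed only when we compare the series with the value function.

\begin{asm}\label{A2}
The function $F(x,\cdot,\cdot)$ is convex, with values in $(-\infty,\infty]$. For small $\eps>0$, $V_\eps$ is a continuous viscosity solution of \eqref{HJB} in $\cO$. As $\eps\to0$, $V_\eps$ converges locally uniformly to a function $V_0\ge v_0$.
\end{asm}

Setting $V=v_0+w$ turns \eqref{HJB} into
\begin{equation}\label{res}
\cR(w):=\beta\cdot Dw-\rho w+\cN(w,\eps)=0,
\end{equation}
where
\[
\cN(w,\eps)=F\big(x,Dv_0+Dw,\eps D^2(v_0+w)\big)-F(x,Dv_0,0)-\beta\cdot Dw .
\]
The inverse of $\rho-\beta\cdot D$ is $\cG f=\int_0^\infty e^{-\rho t}f\circ X_t\,dt$. If $w=\sum_{k\ge1}\eps^kv_k$, the coefficient of $\eps^k$ in $\cN(w,\eps)$ involves only $v_0,\dots,v_{k-1}$. Hence $w=\cG\cN(w,\eps)$ determines the series \eqref{series}. Its Borel transform and its truncated Borel sums are
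\begin{equation}\label{borel}
B(x,t)=\sum_{k\ge1}v_k(x)\frac{t^{k-1}}{(k-1)!},\qquad
V^T_\eps(x)=v_0(x)+\int_0^Te^{-t/\eps}B(x,t)\,dt .
\end{equation}

The cost of moving from $x$ to $y$, in the sense of \citet{FW}, is
\[
I(x,y)=\inf\ \frac14\int_0^{t_1}a(\omega)^{-1}\big(\dot\omega-\beta(\omega)\big)\cdot\big(\dot\omega-\beta(\omega)\big)\,dt .
\]
The infimum is over all $t_1>0$ and all absolutely continuous paths $\omega$ in $\cO$ from $x$ to $y$. With $\inf\emptyset=\infty$, we define
\begin{align*}
E(x)&=\sup\big\{T:\ \{y\in\cO: I(x,y)\le T\}\text{ is compact}\big\},\\
S(x)&=\inf\big\{I(x,y):\ y\in\cO,\ V_0(y)>v_0(y)\big\}.
\end{align*}
We call the boundary of $\{V_0>v_0\}$ in $\cO$ the Skiba set. No regularity of this set is assumed.

\subsection{Statements}\label{statements}

The first theorem concerns the series alone. It shows that $V^T_\eps(x)$ is defined for every $T<E(x)$.

\begin{thm}\label{T1}
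Suppose Assumption \ref{A1} holds.
\begin{enumerate}
\item[(i)] Every compact subset of $\cO$ has a complex neighbourhood on which $|v_k|\le C^kk!$ for some $C$ and all $k\ge1$.
\item[(ii)] For every $x\in\cO$, the functions $B(x,\cdot)$ and $D_xB(x,\cdot)$ extend holomorphically to a neighbourhood of $[0,E(x))$.
\end{enumerate}
\end{thm}

The second theorem is our main result.

\begin{thm}\label{T2}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $x\in\cO$ and $0<T<E(x)$.
\begin{enumerate}
\item[(i)] If $T<S(x)$, then $V_\eps(x)-V^T_\eps(x)=O(e^{-T/\eps})$ as $\eps\downarrow0$.
\item[(ii)] If $T>S(x)$, then $V_\eps(x)>V^T_\eps(x)$ for small $\eps$, and
\[
\lim_{\eps\downarrow0}\ \eps\ln\big(V_\eps(x)-V_\eps^T(x)\big)=-S(x).
\]
\end{enumerate}
\end{thm}

The part of a convergent Laplace integral that lies beyond $T$ is $O(e^{-T/\eps})$. We therefore obtain the following corollary.

\begin{clr}\label{C1}
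Suppose Assumptions \ref{A1} and \ref{A2} hold. If $S(x)=E(x)=\infty$, the series determines $V_\eps(x)$ up to an error that is $O(e^{-T/\eps})$ for every $T$. If $S(x)<E(x)$, then either the Borel sum $V^\infty_\eps(x)$ does not exist, or it is strictly smaller than $V_\eps(x)$ for all small $\eps$.
\end{clr}

\begin{rmk}
We impose no conditions at the boundary of $\cO$ or at infinity. Accordingly, we do not claim that the integral over $[0,\infty)$ converges when $E(x)=\infty$. Nor do we claim a lower bound on the error when $S(x)\ge E(x)$, which is the situation at a repelling threshold.
\end{rmk}

We now return to the lake \eqref{lake}--\eqref{value}, and put $g(x)=bx-r(x)$. Its Pontryagin system is
\begin{equation}\label{pont}
\dot x=u-g(x),\qquad \dot u=u\big(2cxu-\rho-g'(x)\big).
\end{equation}
Let $(x_*,u_*)$ be a hyperbolic saddle in the open positive quadrant. Its eigenvectors are not vertical, so its stable manifold is locally the graph of an analytic function $u(x)$. Let $\cO\subset(0,\infty)$ be the largest open interval on which this remains true and $\beta=u-g$ vanishes only at $x_*$. Set
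\[
v_0=\frac1\rho\Big(\ln u+\frac gu-cx^2-1\Big),\qquad \Phi(x)=-\int_{x_*}^x\frac{\beta(y)}{y^2}\,dy .
\]

Let $x_S\in\cO\setminus\{x_*\}$, and let $J$ be the component of $(0,\infty)\setminus\{x_S\}$ that contains $x_*$. We say that the basin of $x_*$ {\em ends at the Skiba point} $x_S$ if $J\subset\cO$, $V_0=v_0$ on $J$, and $V_0>v_0$ immediately beyond $x_S$. The requirement $x_S\in\cO$ is no restriction, because the optimal drift does not vanish on either side of a corner of $V_0$ \citep[Lemma 2.2]{KL2}.

An endpoint $x_e\in(0,\infty)$ of $\cO$ is a {\em fold} if $u(x)\to g(x_e)>0$ as $x\to x_e$ and $(x_e,g(x_e))$ is not an equilibrium of \eqref{pont}. For instance, a stable manifold that spirals out of a focus has a fold.

\begin{thm}\label{T3}
The shallow lake satisfies Assumptions \ref{A1} and \ref{A2} in $\cO$.
\begin{enumerate}
\item[(i)] If $\cO=(0,\infty)$ and $V_0=v_0$, then $S(x)=E(x)=\infty$ for all $x>0$.
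\item[(ii)] Suppose that the basin of $x_*$ ends at a Skiba point $x_S$, and let $x_e$ be the endpoint of $\cO$ beyond $x_S$. For $x$ in the closed interval between $x_*$ and $x_S$,
\[
S(x)=\Phi(x_S)-\Phi(x)\ <\ E(x)=\Phi(x_e)-\Phi(x),
\]
where $\Phi(x_e)$ is understood as a limit. In particular, $V_\eps(x)$ is not the Borel sum of its expansion for small $\eps$.
\item[(iii)] If, in (ii), $x_e$ is a fold, then at least one of $B(x,\cdot)$ and $\partial_xB(x,\cdot)$ is singular at $t=E(x)$. The corresponding power series in $\eps$ diverges for every $\eps\neq0$.
\end{enumerate}
\end{thm}

The number $S(x_*)=\Phi(x_S)$ is the height of the potential barrier in the Arrhenius law of \citet{KL2}.

The proofs rest on four lemmas. From now on $\eps$ may be complex, and
\[
\xi=1/\eps,\qquad \tau=\re\xi .
\]
The first two lemmas are standard in Gevrey asymptotics. The second is a form of the Cauchy--Heine argument behind the Ramis--Sibuya theorem \citep[see][]{Bal}. We include their proofs because the exponents matter.

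\begin{lemma}\label{trunc}
Let $K\subset\cO$ be compact, and let $\eta,t_0>0$ be small enough. On a complex neighbourhood of $K$, as $\eps\to0$ in $\CC$, the function $w^*=\sum_{1\le k\le\eta|\xi|}\eps^kv_k$ is asymptotic to $\sum_{k\ge1}\eps^kv_k$ and satisfies $\cR(w^*)=O(e^{-\eta|\xi|})$. If $|t|=t_0$, then
\[
w^{[t]}:=\int_0^te^{-s\xi}B(\cdot,s)\,ds=w^*+O(e^{-\kappa|\xi|})
\]
on every closed sector in which $\re(t\xi)>0$, with $\kappa>0$ depending on the sector.
\end{lemma}

\begin{lemma}\label{CH}
Let finitely many rays $\arg\xi=\theta_j$ divide $\{|\xi|\ge\xi_0\}$ into sectors. In each sector, let $f$ be holomorphic, continuous up to the boundary, and asymptotic to the same series $\sum_{k\ge1}f_k\xi^{-k}$. Suppose that the jump of $f$ across the $j$-th ray is $O(e^{-T_j|\xi|})$, with $T_j>0$.
\begin{enumerate}
\item[(i)] The series $\hat f(t)=\sum_kf_kt^{k-1}/(k-1)!$ extends holomorphically to the set $P=\{t:\re(te^{i\theta_j})<T_j\text{ for all }j\}$.
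\item[(ii)] If the positive axis is not one of the rays and $0<T\in P$, then $f(\xi)=\int_0^Te^{-t\xi}\hat f(t)\,dt+O(e^{-T\xi})$ as $\xi\to+\infty$.
\item[(iii)] If $0<e\eta\le\min_jT_j$, then $f(\xi)=\sum_{k\le\eta|\xi|}f_k\xi^{-k}+O(e^{-\eta|\xi|})$ on closed sectors that avoid the rays.
\end{enumerate}
\end{lemma}

Let $U$ be a smooth bounded domain with $x_*\in U$ and $\overline U\subset\cO$. The function $\ell(y)=\int_0^\infty|X_t(y)-x_*|^2dt$ satisfies $\beta\cdot D\ell=-|y-x_*|^2$. We call a smooth function $\varphi\ge0$ on $\overline U$ a {\em weight} if, for some $c_0>0$,
\begin{equation}\label{weight}
(1+c_0)\,aD\varphi\cdot D\varphi+\beta\cdot D\varphi\le-c_0|y-x_*|^2\quad\text{in }\overline U,
\end{equation}
and $\varphi-\gamma\ell$ is constant near $x_*$ for some $\gamma\in(0,\gamma_0]$. The constant $\gamma_0$ depends only on $a(x_*)$ and $D\beta(x_*)$, and is fixed in the proof of Lemma \ref{agmon}. Small positive multiples of $\ell$ are weights.

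\begin{lemma}\label{weights}
For every $x\in\cO$ and $\delta>0$, there is a weight $\varphi$ with $|\varphi-I(x,\cdot)|\le\delta$ on $\overline U$.
\end{lemma}

The last lemma is the key estimate. It is an energy inequality in the manner of \citet{Ag}. What matters is that the same weights serve for every $\theta$.

\begin{lemma}\label{agmon}
Let $\theta\in(0,\pi/4)$ and let $\varphi$ be a weight. For $|\arg\eps|\le\pi/2-\theta$, consider operators with complex coefficients
\begin{equation}\label{L}
L=\eps\,a_\eps:D^2+\beta_\eps\cdot D-\rho,\qquad \|a_\eps-a\|_{C^{1,1/2}}+\|\beta_\eps-\beta\|_{C^{1,1/2}}=O(\eps).
\end{equation}
There is $C$ such that, for small $|\eps|$ and all $z\in C^2(\overline U)$ vanishing on $\partial U$,
\[
\|e^{-\tau\varphi}z\|_{L^2(U)}\le C\,\|e^{-\tau\varphi}Lz\|_{L^2(U)} .
\]
\end{lemma}

\subsection{Proofs}\label{proofs}

We take $x_*=0$ in all proofs except that of Theorem \ref{T3}. Constants may change from line to line, but do not depend on $\eps$.

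\medskip\noindent
{\bf Proof of Theorem \ref{T1}(i)}\\
Each step of the recursion takes two derivatives. We construct complex domains on which $\cG$ recovers one of them.

{\em Step 1: the domains.} Near $0$ in $\CC^d$, the flow exists for all $t\ge0$ and decays exponentially. Every compact subset of $\cO$ enters this neighbourhood in bounded time. By Cauchy's estimates, $X_t$ and all its derivatives decay exponentially, locally uniformly in $\cO$. In particular, $\ell$ is smooth.

Given a compact set $K$, choose a compact, forward invariant neighbourhood $K'$ of $K\cup\{0\}$ and a compact neighbourhood $K''\subset\cO$ of $K'$. Let $\chi\in C_c^\infty(\cO\setminus K')$ be nonnegative and equal to one near $\partial K''$. Define
\[
\ell_1(x)=\gamma\ell(x)+R_1\int_0^\infty\chi(X_t(x))\,dt,\qquad m(x,y)=\int_0^\infty|DX_t(x)y|^2dt .
\]
For small $\gamma$ we have $\ell_1<1$ on $K$. A trajectory that starts outside the interior of $K''$ spends a time bounded below in $\{\chi=1\}$. Hence $\{\ell_1\le2\}$ is compact for large $R_1$. Put
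\[
\Lambda(x+iy)=\ell_1(x)+R\,m(x,y),\qquad \Omega_s=\{\Lambda<s\},\quad 1\le s\le2 .
\]
On $\{\Lambda\le2\}$ we have $|y|^2\le C/R$, so for large $R$ all the data are holomorphic there. The complex flow satisfies $\dot x=\beta(x)+O(|y|^2)$ and $\dot y=D\beta(x)y+O(|y|^3)$. Along it, for large $R$,
\begin{equation}\label{lyap}
\dot\Lambda\le-\gamma|x|^2+C|y|^2-R|y|^2+CR|y|^4\le-\gamma|x|^2-\tfrac12R|y|^2 .
\end{equation}
Thus each $\Omega_s$ is forward invariant.

{\em Step 2: the gain.} Let $f$ be holomorphic with $|f|\le1$ on $\Omega_{s+\delta}$, where $1\le s<s+\delta\le2$, and put $w=\cG f$. Then $|w|\le1/\rho$ on $\Omega_{s+\delta}$. We claim that
\begin{equation}\label{gain}
|Dw|\le C\delta^{-1/2},\qquad |D^2w|\le C\delta^{-1}\qquad\text{on }\Omega_s .
\end{equation}
We use the classical fact that holomorphic functions are twice as regular in complex tangential directions \citep[Section 6.4]{Rud}. By the maximum principle, it suffices to consider $z\in\partial\Omega_s$. Let $H=\ker\partial\Lambda(z)$. For a unit vector $e\in H$, the disc $\{z+\zeta e:|\zeta|\le c_1\sqrt\delta\}$ lies in $\Omega_{s+\delta}$ if $c_1$ is small. Cauchy's estimates and polarisation give \eqref{gain} for the restrictions of $Dw$ to $H$ and of $D^2w$ to $H\times H$.

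By \eqref{lyap}, $\beta(z)$ is uniformly transversal to $H$. In that direction we have
\[
\beta\cdot Dw=\rho w-f=O(1),\qquad (D^2w)\beta=\rho Dw-Df-(D\beta)^{\top}Dw=O(\delta^{-1}).
\]
This proves \eqref{gain}.

{\em Step 3: iteration.} We iterate on $M$ shrinking domains, a device also used in \citet{N}. Let $|\eps|\le\eta_1/M$, $f_0=0$, and $f_{j+1}=\cN(\cG f_j,\eps)$. When $Dw$, $\eps$ and $\eps D^2w$ are small,
\[
|\cN(w,\eps)|\le C\big(|\eps|+|\eps||D^2w|+|Dw|^2\big).
\]
If $|f_j|\le r_0/M$ on $\Omega_{2-j/M}$, then \eqref{gain} with $\delta=1/M$ gives
\[
|f_{j+1}|\le C(\eta_1+\eta_1r_0+r_0^2)/M\le r_0/M\quad\text{on }\Omega_{2-(j+1)/M},
\]
provided that $r_0$ and then $\eta_1$ are chosen small, independently of $M$. Hence $\cG f_M$ is holomorphic and bounded by $r_0/\rho$ on $\Omega_1\times\{|\eps|<\eta_1/M\}$. Its Taylor coefficients in $\eps$ are the $v_k$ up to order $M$. Cauchy's estimate gives $|v_M|\le (r_0/\rho)(M/\eta_1)^M\le C^MM!$ on $\Omega_1$.\hfill$\Box$

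\medskip\noindent
{\bf Proof of Lemma \ref{trunc}}\\
After shrinking the neighbourhood, the bound $C^kk!$ holds for $v_k$ and its first two derivatives. Let $M=\lfloor\eta|\xi|\rfloor$, with $2eC\eta\le1$. For $n\le k\le M$ we have $k!\le n!\,M^{k-n}$. Therefore
\[
\sum_{k=n}^M|\eps'|^kC^kk!\le2\,n!\,(C|\eps'|)^n\qquad\text{whenever }|\eps'|\le e\eta/M .
\]
This gives the asymptotic expansion. It also shows that the residual of $\sum_{k\le M}\eps'^kv_k$ is holomorphic and uniformly bounded in $|\eps'|\le e\eta/M$. This residual vanishes to order $M+1$ at zero, so by Schwarz's lemma it is $O(e^{-M})$ at $\eps'=\eps$.

Now let $2Ct_0\le1$ and $\re(t\xi)\ge c_1|\xi|$. Put $M'=\lfloor\eta'|\xi|\rfloor$, where $\eta'=\min\{\eta,c_1/2\}$. On $[0,t]$, the function $B$ differs from the sum of its first $M'$ terms by $O(M'2^{-M'})$. That sum is $O(s^{M'})$ at the point $st$, $s\ge1$. Extending its integral to the whole ray therefore costs $O(e^{-c_1|\xi|/2})$, and yields $\sum_{k\le M'}\eps^kv_k$. The terms with $M'<k\le M$ add up to $O(e^{-M'})$.\hfill$\Box$

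\medskip\noindent
{\bf Proof of Lemma \ref{CH}}\\
Adding Cauchy's formulas for the sectors, we obtain
\[
f(\xi)=\int\frac{d\mu(\xi')}{\xi-\xi'} .
\]
The complex measure $\mu$ is carried by the circle $|\xi'|=\xi_0$ and the rays, and its density on the $j$-th ray is $O(e^{-T_j|\xi'|})$. Hence $f_k=\int\xi'^{\,k-1}d\mu$ and $\hat f(t)=\int e^{t\xi'}d\mu$, which proves (i). The other two assertions follow from the identities
\begin{align*}
f(\xi)-\int_0^Te^{-t\xi}\hat f(t)\,dt&=e^{-T\xi}\int\frac{e^{T\xi'}\,d\mu(\xi')}{\xi-\xi'},\\
f(\xi)-\sum_{k\le M}f_k\xi^{-k}&=\int\Big(\frac{\xi'}{\xi}\Big)^M\frac{d\mu(\xi')}{\xi-\xi'} .
\end{align*}
Away from the rays, the last integral is at most $C(\xi_0/|\xi|)^M+CM!\,(|\xi|\min_jT_j)^{-M}$. For $M=\lfloor\eta|\xi|\rfloor$ this is $O(e^{-M})$.\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{weights}}\\
Let $h(y,p)=a(y)p\cdot p+\beta(y)\cdot p$ and $I_0=I(x,\cdot)$. The function $I_0$ is locally Lipschitz, and $I_0(0)=0$ because following the flow costs nothing. The triangle inequality along short segments gives $DI_0\cdot q\le\frac14a^{-1}(q-\beta)\cdot(q-\beta)$ for all $q$, at every point of differentiability. This means that $h(y,DI_0)\le0$ almost everywhere.

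The same inequality holds for $\max\{I_0,\delta_1\}$, which is constant near $0$. Let $I_1$ be a mollification of this function. Then $I_1$ is constant on a fixed neighbourhood of $0$. By convexity, $h(y,DI_1)\le o(1)$ on $\overline U$ as the radius of mollification tends to zero.

Put $\varphi=(1-\delta_1)I_1+\gamma\ell$. Using convexity again, for small $\gamma$,
\begin{align*}
h\big(y,(1+\delta_1)D\varphi\big)&\le(1-\delta_1^2)\,h(y,DI_1)+\delta_1^2\,h\big(y,\delta_1^{-2}(1+\delta_1)\gamma D\ell\big)\\
&\le(1-\delta_1^2)\,h(y,DI_1)-\gamma|y|^2 .
\end{align*}
Choose $\delta_1$, then $\gamma$, and then the radius of mollification small. The right-hand side is at most $-\gamma|y|^2/2$, which gives \eqref{weight}, and $|\varphi-I_0|\le\delta$.\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{agmon}}\\
{\em Step 1: localisation.} Write $\|\cdot\|$ for the norm of $L^2(e^{-2\tau\varphi}dy)$, and $|p|_a^2=ap\cdot\bar p$. Adding a constant to $\varphi$, we may assume $\varphi(0)=0$. Integration by parts gives
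\begin{align*}
\re\int Lz\,\bar z\,e^{-2\tau\varphi}\le\int\Big[&-(\re\eps-C|\eps|^2)|Dz|_a^2+2|\eps|\big(\tau|D\varphi|_a+C\big)|Dz|_a|z|\\
&+\big(\tau\beta\cdot D\varphi+C\big)|z|^2\Big]e^{-2\tau\varphi}.
\end{align*}
We maximise over $|Dz|_a$ and use the identity $|\eps|^2/\re\eps=1/\tau$. For small $|\eps|$, the first two terms in the bracket add up to at most $\big((1+c_0)\tau|D\varphi|_a^2+C\big)|z|^2$. By \eqref{weight},
\begin{equation}\label{tight}
c_0\,\tau\,\big\||y|z\big\|^2\le C\|z\|^2+\|Lz\|\,\|z\| .
\end{equation}

Suppose that the lemma fails. Then there are $\eps_n\to0$, with $\arg\eps_n\to\vartheta\in(-\pi/2,\pi/2)$, and $z_n$ such that $\|z_n\|=1$ and $\|Lz_n\|\to0$. Rescale $y$ by $|\eps_n|^{1/2}$, keeping the normalisation. Interior $H^2$ estimates give a subsequence that converges in $L^2_{\rm loc}(\RR^d)$. By \eqref{tight}, its limit $z$ is not zero. With $A=D\beta(0)$, it satisfies
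\begin{equation}\label{OU}
e^{i\vartheta}a(0):D^2z+Ay\cdot Dz=\rho z,\qquad\int|z|^2e^{-2\gamma\cos\vartheta\,\ell_2(y)}dy\le1,
\end{equation}
where $\ell_2$ is the quadratic part of $\ell$.

{\em Step 2: a Liouville property.} Interior estimates on balls of radius $(1+|y|)^{-1}$ show that $z$ and its first two derivatives are $O(\exp(C_1\gamma\cos\vartheta\,|y|^2))$, where $C_1$ depends only on $A$. The matrices $Q_t=2\int_0^te^{sA}a(0)e^{sA^\top}ds$ are bounded in $t$. Consider Mehler's formula with complex variance,
\[
P_tz(y)=(2\pi e^{i\vartheta})^{-d/2}\int_{\RR^d}z\big(e^{tA}y+Q_t^{1/2}q\big)\exp\big(-e^{-i\vartheta}|q|^2/2\big)\,dq .
\]
The modulus of the exponential is $\exp(-\cos\vartheta\,|q|^2/2)$. We can therefore fix $\gamma_0$, independently of $\vartheta$, so that for $\gamma\le\gamma_0$ the integral converges and stays bounded as $t\to\infty$. Differentiating in $t$, integrating by parts and using \eqref{OU}, we find $\partial_tP_tz=\rho P_tz$. Thus $P_tz=e^{\rho t}z$, which forces $z=0$. This is a contradiction.\hfill$\Box$

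\medskip\noindent
{\bf Proof of Theorem \ref{T1}(ii)}\\
Fix $0<T<T_1<E(x)$ and $\delta>0$ with $T<T_1-4\delta$. The set $K=\{I(x,\cdot)\le T_1\}$ is compact and contains $x$ and $0$ in its interior. Choose the domain $U$ so that $K\subset U$, and apply Lemma \ref{trunc} to $\overline U$.

The functions $w^{[-it_0]}$, $w^{[-t_0]}$ and $w^{[it_0]}$ equal $w^*+O(e^{-\kappa|\xi|})$ on the closed sectors of half-angle $\pi/4$ around $\arg\xi=\pi/2$, $\pi$ and $-\pi/2$, respectively. Having fixed $\eta$ and this $\kappa$, we choose $\theta\in(0,\pi/4)$ so small that
\begin{equation}\label{theta}
T_1\sin\theta\le\min\{\eta,\kappa\}.
\end{equation}
Let $\Sigma$ be the sector $|\arg\xi|\le\pi/2-\theta$, with $|\xi|$ large.

{\em Step 1: an exact solution for $\xi\in\Sigma$.} On $\Sigma$, the function $w^{[t_0]}$ is holomorphic in $\eps$, is $O(\eps)$, and has an exponentially small residual. These bounds also hold for its derivatives on $\overline U$. The linearisation $L$ of $\cR$ at $w^{[t_0]}$ is of the form \eqref{L}.

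The Dirichlet problem for $L$ is strongly elliptic, hence Fredholm of index zero. The Schauder estimates of \citet{ADN}, applied on balls of radius $|\eps|$, give for some $N$
\[
\|z\|_{C^{3,1/2}}\le C|\xi|^N\big(\|Lz\|_{C^{1,1/2}}+\|z\|_{L^2}\big),\qquad z|_{\partial U}=0 .
\]
We apply Lemma \ref{agmon} with $\varphi=\gamma\ell$ and $\gamma$ arbitrarily small. It follows that $L$ is invertible, and that the norm of $L^{-1}:C^{1,1/2}\to C^{3,1/2}$ is at most $e^{o(|\xi|)}$.

Write $\cR(w^{[t_0]}+z)=\cR(w^{[t_0]})+Lz+Q(z)$. For small $z$ and $\tilde z$,
\[
\|Q(z)-Q(\tilde z)\|_{C^{1,1/2}}\le C\big(\|z\|_{C^{3,1/2}}+\|\tilde z\|_{C^{3,1/2}}\big)\|z-\tilde z\|_{C^{3,1/2}} .
\]
Hence $z\mapsto-L^{-1}\big(\cR(w^{[t_0]})+Q(z)\big)$ is a contraction on a ball of exponentially small radius. Its fixed point gives a solution $w$ of $\cR(w)=0$ in $U$ that is exponentially close to $w^*$ in $C^{3,1/2}(\overline U)$. The iterates that start from zero are holomorphic in $\eps$ and real for real $\eps$. The same is therefore true of $w$.

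{\em Step 2: the rate at $x$.} The difference $z=w-w^*$ solves $L'z=-\cR(w^*)$, where $L'$ is an averaged linearisation, again of the form \eqref{L}. Let $\chi\in C_c^\infty(U)$ equal one near $K$, and take $\varphi$ from Lemma \ref{weights}. The function $L'(\chi z)$ is $O(e^{-\eta|\xi|})$ on $K$. On $U\setminus K$ it is bounded, and there $\varphi\ge T_1-\delta$. Lemma \ref{agmon} gives
\[
\|e^{-\tau\varphi}\chi z\|_{L^2}\le C\big(e^{-\eta|\xi|}+e^{-(T_1-\delta)\tau}\big).
\]
Near $x$ we have $\varphi\le2\delta$. The interior Schauder estimate then yields
\[
|z(x)|+|Dz(x)|\le C|\xi|^Ne^{2\delta\tau}\big(e^{-\eta|\xi|}+e^{-(T_1-\delta)\tau}\big).
\]
On the two edges of $\Sigma$ we have $\tau=|\xi|\sin\theta$. By \eqref{theta}, the right-hand side is $O\big(e^{-(T_1-4\delta)|\xi|\sin\theta}\big)$ there.

{\em Step 3: conclusion.} Cut the plane along the rays $\arg\xi=\pm(\pi/2-\theta)$ and $\arg\xi=\pm3\pi/4$. Let $f=w(x)$ on $\Sigma$. On the upper, left and lower sectors, let $f$ be $w^{[-it_0]}(x)$, $w^{[-t_0]}(x)$ and $w^{[it_0]}(x)$, respectively. All four jumps are exponentially small, so Lemma \ref{CH} applies.

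The half-planes associated with the rays $\pm3\pi/4$ contain $[0,\infty)$. By Step 2 and \eqref{theta}, for the other two rays we may take the half-planes
\[
\re\big(te^{\pm i(\pi/2-\theta)}\big)<(T_1-4\delta)\sin\theta ,
\]
which contain $[0,T]$. Thus $B(x,\cdot)$ is holomorphic near $[0,T]$. The same argument applies to the gradients, and $T<E(x)$ was arbitrary.\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{T2}}\\
We keep $T_1$, $K$, $U$ and $w$ from the preceding proof, and take $\eps>0$. Then $W=v_0+w$ is a real classical solution of \eqref{HJB} in $U$, and $W=v_0+O(\eps)$ in $C^3(\overline U)$. By Lemma \ref{CH}(ii),
\begin{equation}\label{WVT}
W(x)=V^T_\eps(x)+O(e^{-T/\eps}).
\end{equation}
It remains to estimate $\Delta=V_\eps-W$ at $x$.

{\em Proof of the upper bound.} Let $0<T'<\min\{S(x),T_1\}$. Choose $\delta>0$ so that $T_2=T'+4\delta$ is also below this minimum, and take $\varphi$ from Lemma \ref{weights}. We have $V_0=v_0$ on the compact set $K_2=\{I(x,\cdot)\le T_2\}$, so $\Delta\to0$ uniformly there. For a small constant $\nu>0$, define
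\[
q=e^{(\varphi-T_2+2\delta)/\eps},\qquad\lambda=\frac q{1+q},\qquad \Psi=\nu\eps\ln(1+q)+e^{-T'/\eps}.
\]
Then
\[
D\Psi=\nu\lambda D\varphi,\qquad \eps D^2\Psi=\nu\lambda\big((1-\lambda)D\varphi\otimes D\varphi+\eps D^2\varphi\big).
\]
Write $F[V]$ for the right-hand side of \eqref{HJB}. Taylor's formula and \eqref{weight} give, for small $\nu$,
\begin{align*}
\pm\big(F[W\pm\Psi]-F[W]\big)&\le\nu\lambda\big((1+C\nu)\,aD\varphi\cdot D\varphi+\beta\cdot D\varphi+C\eps\big)\\
&\le\nu\lambda\big(C\eps-c_0|y|^2\big).
\end{align*}
The last expression is positive only if $|y|\le C\sqrt\eps$. At such points $\varphi\le2\delta$, and so $\lambda\le e^{-T'/\eps}$. For small $\eps$, the expression is therefore less than $\rho\Psi$ everywhere. Thus $W+\Psi$ is a strict classical supersolution of \eqref{HJB}, and $W-\Psi$ is a strict classical subsolution.

On $\partial K_2$ we have $\varphi\ge T_2-\delta$, so $\Psi\ge\nu\delta>|\Delta|$ for small $\eps$. The definition of a viscosity solution now excludes a positive maximum of $\pm\Delta-\Psi$ in $K_2$. Since $\varphi(x)\le\delta$, we obtain
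\begin{equation}\label{upper}
|\Delta(x)|\le\Psi(x)\le2e^{-T'/\eps}.
\end{equation}
Taking $T'=T$ and using \eqref{WVT} proves (i).

{\em Proof of the lower bound.} Suppose that $S(x)<T$. Let $\delta>0$ satisfy $S(x)+2\delta<T<T_1-3\delta$. There is a point $y_1$ with $V_0(y_1)>v_0(y_1)$, and a path $\omega:[0,t_1]\to\cO$ from $x$ to $y_1$ of cost less than $S(x)+\delta$. This path lies in $K$. For small $\eps$, we have $\Delta\ge c_1>0$ on a fixed closed ball $\mathcal B\subset U$ around $y_1$. If $x\in\mathcal B$, the bound \eqref{lower} below is evident, so assume that $x\notin\mathcal B$.

Let $\mathcal A=\eps a_\eps:D^2+\beta_\eps\cdot D$ be the linearisation of $F[\,\cdot\,]$ at $W$. By convexity, $\rho\Delta\ge\mathcal A\Delta$ in the viscosity sense. Consider the diffusion with generator $\mathcal A$. Let $\sigma_1$ be its hitting time of $\mathcal B$ and $\sigma_2$ its exit time from $U$. Comparison with the classical solution of the linear Dirichlet problem in $U\setminus\mathcal B$ gives
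\begin{equation}\label{FK}
\Delta(x)\ge c_1\,\EE_x\big[e^{-\rho\sigma_1};\,\sigma_1<\sigma_2\big]-C\,\EE_x\big[e^{-\rho\sigma_2}\big].
\end{equation}

For the first term we use the usual Freidlin--Wentzell lower bound. Replace the drift by $\dot\omega$ on $[0,t_1]$. Under the new law, the process converges uniformly to $\omega$ in probability. By Girsanov's formula, $\eps$ times the logarithm of the density of the original law converges in probability to minus the cost of $\omega$. Hence the first expectation in \eqref{FK} is at least $e^{-(S(x)+\delta)/\eps}$ for small $\eps$.

For the second term, take $\varphi$ from Lemma \ref{weights}. By \eqref{weight},
\[
\mathcal Ae^{\varphi/\eps}\le\big(C-c_0|y|^2/\eps\big)e^{\varphi/\eps}\le\rho\,e^{2\delta/\eps}
\]
for small $\eps$. Thus $\Theta=e^{\varphi/\eps}+e^{2\delta/\eps}$ satisfies $\mathcal A\Theta\le\rho\Theta$. Moreover, $\Theta(x)\le2e^{2\delta/\eps}$ and $\Theta\ge e^{(T_1-\delta)/\eps}$ on $\partial U$. The second expectation is therefore at most $2e^{-(T_1-3\delta)/\eps}$. We conclude that, for small $\eps$,
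\begin{equation}\label{lower}
\Delta(x)\ge e^{-(S(x)+2\delta)/\eps}.
\end{equation}

Now let $\delta\downarrow0$ in \eqref{lower} and $T'\uparrow S(x)$ in \eqref{upper}. If $S(x)=0$, use the boundedness of $\Delta$ in place of \eqref{upper}. We obtain $\eps\ln\Delta(x)\to-S(x)$, and (ii) follows from \eqref{WVT}.\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{T3}(i) and (ii)}\\
The Hamiltonian of the lake is $F=-g(x)p-\ln(-p)-1-cx^2+x^2X$ for $p<0$, and $F=+\infty$ otherwise. It is convex in $(p,X)$. On the stable manifold,
\begin{equation}\label{uode}
\beta u'=u\,(2cxu-\rho-g').
\end{equation}
This gives $v_0'=-1/u$, so Assumption \ref{A1} holds with $a=x^2$ and $\beta=u-g$. The function $V_\eps$ is a continuous viscosity solution of \eqref{HJB} and converges locally uniformly to the deterministic value function; see \citet[Theorem 2.1 and Corollary 2.2]{KL1} and \citet[Theorems 1 and 2]{KL2}. Since $\rho v_0=\ln u-cx^2+\beta v_0'$, the function $v_0$ is the benefit of the admissible feedback $u$. Hence $V_0\ge v_0$, and Assumption \ref{A2} holds.

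Minimising over the speed shows that $I(x,y)$ is the total increase of $\Phi$ on the way from $x$ to $y$. If $0$ is an endpoint of $\cO$, then \eqref{uode} gives $u'<0$ wherever $x$ is small and $u\le1$. So $u$ is bounded away from zero near $0$, and $\Phi(0+)=\infty$. If $\infty$ is an endpoint, then $u'<0$ wherever $x$ is large and $u\ge1$. So $u$ is bounded near infinity, and $\Phi(\infty)=\infty$. The values of $S$ and $E$ follow. The strict inequality holds because $\Phi$ increases strictly from $x_S$ to $x_e$, and Corollary \ref{C1} gives the last assertion of (ii).\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{T3}(iii)}\\
Suppose that neither function is singular at $E(x)$. Then $\mathbf B=(B,\partial_xB)(x,\cdot)$ is holomorphic in the $4\delta$-neighbourhood $Z$ of $[0,E(x)]$, for some $\delta>0$. We construct a solution that follows the series along an arc around the fold, and then show that no such solution exists. For the lake, \eqref{res} reads
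\begin{equation}\label{lakeres}
\eps y^2(w+v_0)''+\beta w'-\rho w-\ln(1-uw')-uw'=0,
\end{equation}
where $y$ denotes the independent variable.

{\em Step 1: the path.} By \eqref{uode}, $\beta\beta'$ has a nonzero limit at the fold. So $\beta$ is a holomorphic coordinate on the complex stable manifold there. In this coordinate, $y-x_e$ has a double zero and $\zeta=\Phi-\Phi(x_e)$ has a triple zero. We assign $\arg\zeta=\pi$ to the points of $\cO$ near $x_e$. For a small $\zeta_1\le\delta/\pi$, let $\mathcal C$ be the arc $|\zeta|=\zeta_1$, $0\le\arg\zeta\le2\pi$. In the $y$-plane it is a simple arc, of angle close to $4\pi/3$. Let $\Gamma$ be the union of $\mathcal C$ with the real segment that joins $x_*$ to $\mathcal C$.

On thin nested neighbourhoods of $\Gamma$, the only zero of $\beta$ is $x_*$. The solution $\cG f$ of $\rho w-\beta w'=f$ extends to these neighbourhoods from an invariant disc around $x_*$, with $|w|+|w'|\le C\sup|f|$. So \eqref{gain} holds, and the proofs of Theorem \ref{T1}(i) and Lemma \ref{trunc} apply on $\Gamma$. We fix $\eta\le\delta/e$.

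Let $w$ solve \eqref{lakeres} along a path in $\Gamma$, let $|\cR(\tilde w)|\le\mu$ there, and suppose that $w'$ and $\tilde w'$ are $O(\eps)$. Then $z=w-\tilde w$ satisfies
\[
z''=(\xi\Phi'+O(1))z'+O(\xi)z+O(\xi\mu).
\]
If $|z|+|z'|\le\mu$ at the start of the path, Gronwall's inequality for $|z|+|\eps|^{1/2}|z'|$ gives
\begin{equation}\label{gron}
|z|+|z'|\le\mu\exp\Big(\int\big(\re(\xi\,d\Phi)\big)^++C|\xi|^{1/2}\Big).
\end{equation}
As long as the right-hand side is $o(\eps)$, this also shows that $w$ can be continued along the path. On the direct path in $\Gamma$ from $x$ to any point of $\mathcal C$, the integral is at most $E(x)\tau^++\delta|\xi|$.

{\em Step 2: a solution along $\mathcal C$.} Cover all directions by finitely many open sectors $\Sigma_j$, and choose $t_j\in Z$ so that
\[
\re(t_j\xi)\ge E(x)\tau^++3\delta|\xi|\quad\text{on }\Sigma_j .
\]
For $\xi\in\Sigma_j$, let $w_j$ solve \eqref{lakeres} with Cauchy data $\int_0^{t_j}e^{-t\xi}\mathbf B(t)\,dt$ at $x$. By Watson's lemma, these data are asymptotic to the series. Since $Z$ is convex, they differ on overlaps by $O(e^{-E(x)\tau^+-3\delta|\xi|})$.

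Suppose that all the $w_j$ have been continued from $x$ to a point $y$ on one of these paths, and that $(w_j,w_j')$ is uniformly asymptotic to the series on the way. By \eqref{gron}, their Cauchy data at $y$ differ on overlaps by $O(e^{-\delta|\xi|})$. Apply Lemma \ref{CH}(iii) with two disjoint systems of rays in the overlaps. It shows that these data differ from those of $w^*$ by $O(e^{-\eta|\xi|})$.

Now use \eqref{gron} with $\tilde w=w^*$, starting from $y$. It continues the $w_j$ along a further piece with $\int|d\Phi|\le\eta/2$, where they remain exponentially close to $w^*$. The size of this step does not depend on $y$, so finitely many steps cover $\mathcal C$. In particular, for small $\eps>0$ there is a solution of \eqref{lakeres} with
\begin{equation}\label{arc}
(w,w')=\eps(v_1,v_1')+O(\eps^2)\quad\text{on }\mathcal C .
\end{equation}

{\em Step 3: continuation towards the fold.} Put $w'=\beta Y/u^2$. Both $d\beta/d\zeta$ and $du/d\zeta$ equal $(1+O(\beta))\beta/(3\zeta)$. For $|Y|\le1$, equation \eqref{lakeres} therefore becomes
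\begin{equation}\label{Yeq}
\begin{aligned}
\eps\frac{dY}{d\zeta}&=Y+\frac{Y^2}2-\frac{\eps(1+Y)}{3\zeta}-\frac{\rho u^2w}{\beta^2}+O\Big(|\beta Y^3|+\frac{\eps|\beta|}{|\zeta|}\Big),\\
\frac{dw}{d\zeta}&=-\frac{y^2}{u^2}\,Y .
\end{aligned}
\end{equation}
The equation $\beta v_1'=\rho v_1-y^2v_0''$, with $v_0''=O(1/\beta)$, gives $v_1=O(|\ln|\zeta||)$ and $v_1'=O(\beta^{-2})$. By \eqref{arc}, for small $\eps$ we have $|Y|\le C\eps/\zeta_1$ and $|w|\le C\eps|\ln\zeta_1|$ on $\mathcal C$, with $C$ independent of $\zeta_1$.

We claim that, for suitable constants $K_1$ and $K_2$, the solution extends to the region $K_2\eps\le|\zeta|\le\zeta_1$, $0\le\arg\zeta\le2\pi$, and that it satisfies there
\begin{equation}\label{Ybound}
|Y|\le K_1\eps/|\zeta| .
\end{equation}
Take a point $\zeta_0$ of this region with $\arg\zeta_0\le\pi$. The segment from $\zeta_0$ to $\mathcal C$ in the direction $e^{i\pi/4}$ stays in the closed upper half-plane, at distance at least $|\zeta_0|/\sqrt2$ from the origin. We traverse it from $\mathcal C$, with arc length $s$.

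While \eqref{Ybound} holds, the second equation in \eqref{Yeq} gives $|w|\le CK_1\eps|\ln|\zeta||$. Since $|\beta|^2$ is of order $|\zeta|^{2/3}$, we have $|w/\beta^2|\le\eps/|\zeta|$ if $\zeta_1$ is small in terms of $K_1$. If also $K_2\ge20K_1$, the first equation gives
\[
\eps\frac{d|Y|}{ds}\le-\frac{|Y|}2+\frac{C_0\eps}{|\zeta|},
\qquad\text{whereas}\qquad
\eps\frac d{ds}\frac{K_1\eps}{|\zeta|}\ge-\frac{\eps}{|\zeta|}.
\]
Here $C_0$ does not depend on $K_1$. So equality in \eqref{Ybound} is never reached if $K_1$ is large. We fix $K_1$ first, and then $K_2$ and the radius $\zeta_1$ of Step 1.

For $\arg\zeta_0\ge\pi$ we use the direction $e^{-i\pi/4}$. By the identity theorem, both continuations agree with $w$ along $\mathcal C$, and hence with each other along $\arg\zeta=\pi$. This proves the claim.

{\em Step 4: the contradiction.} Set $\zeta=\eps p$ and let $\eps\downarrow0$. For bounded $p$ we have $w/\beta^2=O(\eps^{1/3}|\ln\eps|)$. By \eqref{Yeq} and \eqref{Ybound}, a subsequence of $Y$ converges locally uniformly to a solution of
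\[
\frac{dY}{dp}=Y+\frac{Y^2}2-\frac{1+Y}{3p},\qquad |Y|\le\frac{K_1}{|p|},
\]
in $|p|\ge K_2$, $0\le\arg p\le2\pi$. As usual at a simple turning point, this is a transformed Airy equation. The function $\psi=\exp\big(-\frac12\int(1+Y)\,dp\big)$ solves
\[
\psi''+\frac{\psi'}{3p}-\frac\psi4=0,
\]
and it decays exponentially both on $\arg p=0$ and on $\arg p=2\pi$.

Up to a factor, the only solution that decays on the positive axis is
\[
p^{1/3}I_{-1/3}(p/2)-p^{1/3}I_{1/3}(p/2),
\]
where $I_{\pm1/3}$ are modified Bessel functions. One turn around the origin would thus have to multiply this solution by a constant. But it multiplies the first term by $1$ and the second by $e^{4\pi i/3}$. This contradiction proves that $E(x)$ is a singular point. Finally, a power series with positive radius of convergence has an entire Borel transform, so the corresponding series diverges.\hfill$\Box$

\end{document}
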